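# A Short Proof for Online Allocation with Economies of Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller whose marginal production costs decrease must give each arriving customer an item from that customer's list. Blum, Mansour and Yang showed that if the lists are drawn iid and the marginal costs fall slowly enough, then a greedy ordering of the items, learned from an initial sample, costs only a constant factor more than the best allocation in hindsight. We give a short proof of this theorem, using one charging argument and one Chernoff bound. It needs no description of optimal allocations, no analysis of the sample as an offline instance, and no uniform convergence of costs. It applies to the same algorithm and to both families of cost curves in the original work, and it matches or improves each ratio, sample size and failure probability. It also holds when a fixed set of customers arrives in random order.

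## 1 Introduction

Picture a caterer taking orders for a large banquet. Each guest names the dishes he or she would be happy to eat, and must be promised one of them on the spot. Large batches are cheaper per plate, so the right dish for one guest depends on guests who have not yet called. A sensible plan is to treat the first few guests as a poll. The dish that looks cheapest per plate goes at the top of a list. The dish that looks cheapest for the polled guests who are still unfed goes second, and so on. Every later guest is promised the highest acceptable dish on the list.

Blum, Mansour and Yang [1], who call this the Thrifty Santa Problem, proved that the plan is constant-competitive. Their proof has three stages. They show, by way of a pricing theorem, that some optimal allocation is given by an ordering of the items. They show by induction that the greedy ordering is nearly optimal on the sample. Finally, they show that the cost of every ordering on the sample predicts its cost on the whole population, from above and from below. This last stage is the longest, and it is carried out separately for two families of cost curves.

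We take a shorter route, which never considers the cost of any allocation on the sample. The learned ordering is a run of the greedy algorithm on the *whole population*, made with slightly wrong counts. We show that the classical charging argument for greedy set cover tolerates these errors, and so compares the learned ordering directly with the optimum in hindsight.

### 1.1 Our Results and Techniques

Suppose there are $r$ items and $n$ buyers, of whom the first $\ell$ form the sample. The main theorem of [1] has two forms, and we prove both. (Theorem numbers for [1] refer to the version with appendices.)

- If copy $t$ of each item costs $t^{-\alpha}$, with $0\le\alpha<1$, then with high probability the online cost is at most $\ell+\frac{(1+\epsilon)^{4-2\alpha}}{1-\alpha}\mathrm{OPT}$. This is [1, Theorem 4.7 and Corollary 4.8], and our Theorem 4.3 and Corollary 4.4.
- If each item has its own cost curve, with average cost at most $\beta$ times marginal cost and with first-copy cost in $[1,B]$, then previewing $o(n)$ buyers gives a ratio arbitrarily close to $\beta$. This is [1, Theorem 4.11], and our Theorem 4.5. The dependence of the sample size on $n$ improves from $n^{1-\log_2(1+1/(2\beta))}$ to $n^{1-1/\beta}$.

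Both follow by choosing two parameters in a single deterministic inequality, Lemma 3.1. The idea is as follows. If the optimum gives item $k$ to $t$ buyers whom greedy has not yet served, then the remaining demand for $k$ is at least $t$. When $t$ is above a threshold $T$, the sample detects this demand, and so greedy picks something almost as cheap per buyer as $t$ copies of $k$. This reasoning does not depend on what the optimum looks like. Demands below $T$ need not be estimated at all, and together they add at most $r\max_i\mathrm{cost}_i(T)$ to the cost.

The only outside result we use is the Chernoff bound. We do not treat the separate result of [1] on welfare under a budget.

### 1.2 Related Work

The model, the algorithm and the theorem are due to Blum, Mansour and Yang [1], and theirs is the only earlier proof we know. We keep three of their ideas: separating large from small demands by a threshold, taking a union bound over at most $r2^r$ events, and using the polynomial growth of the cost curves to bound $\mathrm{OPT}$ from below.

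Charging the elements of an optimal set in the order in which greedy covers them is the classical analysis of set cover [3, 6, 7]. Cardinal and Dumeunier [2, Theorem 8] applied it offline to a concave cost shared by all sets. They also allow approximate greedy steps in a related coloring problem. Greedy set cover with estimated counts appears in other settings too, such as local computation [8]. What we add is a form of the charging argument that allows different cost curves and arbitrary errors on small counts, together with the observation that it replaces all three stages above.

Learning from a prefix of a randomly ordered input is familiar from the adwords problem [4]. Sun and Lin [9] recently studied increasing returns in a different model, where every customer accepts every product and the number of arrivals is uncertain.

## 2 Model, Definitions, and Notation

### 2.1 Buyers and allocations

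Let $\mathcal I$ be a set of $r$ items. Buyer $j\in\{1,\dots,n\}$ *wants* the items in a nonempty list $S_j\subseteq\mathcal I$. The lists are drawn iid from an unknown distribution. An allocation gives each buyer one wanted item. If it uses $m_i$ copies of item $i$, its cost is $\sum_i\mathrm{cost}_i(m_i)$. We write $\mathrm{OPT}$ for the least cost of an allocation for the realized lists. Buyers $1,\dots,\ell$ form the *sample*, where $1\le\ell\le n$ throughout.

### 2.2 Production cost

Each $\mathrm{cost}_i$ is nondecreasing, has $\mathrm{cost}_i(0)=0$, and has nonincreasing marginal costs. We extend it to real $x\ge0$ by linear interpolation. It is then concave, so the average cost $\mathrm{avg}_i(x)=\mathrm{cost}_i(x)/x$ is nonincreasing. We set $\mathrm{avg}_i(0)=\infty$. For $x,y>0$ and $\lambda\ge1$,

$$y\le\lambda x\quad\Longrightarrow\quad \mathrm{avg}_i(x)\le\lambda\,\mathrm{avg}_i(y),\tag{1}$$

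because $\lambda\,\mathrm{avg}_i(y)\ge\lambda\,\mathrm{avg}_i(\lambda x)=\mathrm{cost}_i(\lambda x)/x\ge\mathrm{avg}_i(x)$.

**Definition 2.1.** *For $\beta\ge1$, the costs are $\beta$-nice if $\mathrm{avg}_i(t)\le\beta\,(\mathrm{cost}_i(t)-\mathrm{cost}_i(t-1))$ for every item $i$ and integer $t\ge1$. For $\alpha\in[0,1)$, they are $\alpha$-poly if $\mathrm{cost}_i(t)=\sum_{\tau=1}^t\tau^{-\alpha}$ for every item $i$.*

For $\beta$-nice costs, summing over $t$ gives

$$\sum_{t=1}^m\mathrm{avg}_i(t)\le\beta\,\mathrm{cost}_i(m).\tag{2}$$

## 3 The Allocation Policy and a Charging Lemma

### 3.1 The greedy permutation policy

For $A\subseteq\mathcal I$ and $i\notin A$, define the *residual demand* and its estimate by

$$d(i,A)=\bigl|\{j\le n: i\in S_j,\ S_j\cap A=\emptyset\}\bigr|,\qquad 
\hat d(i,A)=\frac n\ell\,\bigl|\{j\le \ell: i\in S_j,\ S_j\cap A=\emptyset\}\bigr|.$$

**Algorithm.** Start with $A=\emptyset$ and an empty sequence $\Pi$. While $A\ne\mathcal I$:

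1. Choose $i\notin A$ minimizing $\mathrm{avg}_i(\hat d(i,A))$, breaking ties arbitrarily.
2. Append $i$ to $\Pi$ and add it to $A$.

The policy $\Pi$ gives each buyer the earliest item of $\Pi$ that the buyer wants. We write $\mathrm{cost}(\Pi)$ for its cost on all $n$ buyers.

This polynomial-time algorithm is *GreedyGeneralCost* of [1], run on the sample with the rescaled costs $x\mapsto\mathrm{cost}_i(nx/\ell)$. For $\alpha$-poly costs, [1] omits the rescaling. This changes no choice, since the common average cost is then either constant or strictly decreasing on $[1,\infty)$.

### 3.2 Charging with inexact counts

The following lemma is deterministic.

**Lemma 3.1.** *Let the costs be $\beta$-nice, and let $T>0$ and $0\le\eta<1$. Suppose that*

$$|\hat d(i,A)-d(i,A)|\le\eta\,d(i,A)\quad\text{whenever } d(i,A)\ge T.\tag{3}$$

*Then*

$$\mathrm{cost}(\Pi)\le\beta\,\frac{1+\eta}{1-\eta}\,\mathrm{OPT}+r\max_i\mathrm{cost}_i(T).\tag{4}$$

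*Proof.* Write $\gamma=\frac{1+\eta}{1-\eta}$ and $M=\max_i\mathrm{cost}_i(T)$. Let $n_i$ be the number of buyers to whom $\Pi$ gives item $i$. If $n_i\ge T$, charge each of them $\mathrm{avg}_i(n_i)$, and otherwise charge them nothing. Then no charge exceeds $M/T$, and

$$\mathrm{cost}(\Pi)\le(\text{total charge})+\sum_k\mathrm{cost}_k(T).\tag{5}$$

Fix an optimal allocation and an item $k$. Number the buyers who get $k$ in this allocation $1,\dots,m_k$, starting with those served latest in the order $\Pi$. We bound the charge of buyer $t$.

*Case $t\ge T$.* Suppose $\Pi$ gives this buyer item $i$, and let $A$ be the set of items before $i$. Buyers $1,\dots,t$ all want $k$ and want nothing in $A$. Hence $k\notin A$ and $d(k,A)\ge t$, so (3) gives $\hat d(k,A)\ge(1-\eta)t$. If the buyer is charged at all, then $d(i,A)=n_i\ge T$, so (3) also gives $0<\hat d(i,A)\le(1+\eta)n_i$. By (1), the greedy rule, and (1) again, the charge is

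$$\mathrm{avg}_i(n_i)\le(1+\eta)\,\mathrm{avg}_i(\hat d(i,A))\le(1+\eta)\,\mathrm{avg}_k(\hat d(k,A))\le\gamma\,\mathrm{avg}_k(t).$$

*Case $t<T$.* The charge is at most $M/T$, while $\gamma\,\mathrm{avg}_k(t)\ge\mathrm{cost}_k(T)/T$. So the charge exceeds $\gamma\,\mathrm{avg}_k(t)$ by at most $(M-\mathrm{cost}_k(T))/T$.

Fewer than $T$ buyers fall in the second case. By (2), the $m_k$ buyers are therefore charged at most

$$\gamma\beta\,\mathrm{cost}_k(m_k)+M-\mathrm{cost}_k(T)$$

in total. Sum over $k$ and substitute in (5). The terms $\mathrm{cost}_k(T)$ cancel, leaving (4). □

Taking $\ell=n$, $\eta=0$ and $T\to0$ recovers the offline ratio $\beta$ of [1, Theorem 4.4].

## 4 Guarantees for the Allocate-All Problem

### 4.1 Generalization Result

We use the Chernoff bound in the following standard form.

**Fact 4.1.** *Let $X$ count the marked elements in a uniformly random $\ell$-element subset of a finite set, and let $\mu=\mathbb E X$. For $0<\eta<1$,*

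$$\Pr\bigl[|X-\mu|>\eta\mu\bigr]\le2\exp\Bigl(-\frac{\eta^2\mu}{2+\eta}\Bigr).$$

This is the usual bound for a binomial variable. It holds without replacement because, for every real $\theta$, the moment $\mathbb E e^{\theta X}$ is at most its value under sampling with replacement [5, Theorem 4].

**Theorem 4.2.** *For $\beta$-nice costs and any fixed $T>0$ and $0<\eta<1$, inequality (4) fails with probability at most*

$$r2^r\exp\Bigl(-\frac{\eta^2}{2+\eta}\cdot\frac{\ell T}{n}\Bigr).$$

*Proof.* Condition on the multiset of the $n$ lists. This fixes every $d(i,A)$, and the sample is distributed as a uniformly random choice of $\ell$ of the $n$ lists. If $d(i,A)\ge T$, the count $\frac\ell n\hat d(i,A)$ has mean $\frac\ell n d(i,A)\ge\ell T/n$. Fact 4.1 and a union bound over the at most $r2^{r-1}$ such pairs $(i,A)$ show that (3) fails with at most the stated probability. Now apply Lemma 3.1. □

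This is our only use of randomness, so all the results also hold for fixed lists arriving in uniformly random order. It remains to choose $\eta$ and $T$.

### 4.2 Online Guarantees for $\alpha$-poly costs

The online algorithm gives arbitrary wanted items to the first $\ell$ buyers, computes $\Pi$, and follows $\Pi$ from then on.

**Theorem 4.3.** *For $\alpha$-poly costs and any $\epsilon>0$, with probability at least $1-r2^r\exp\bigl(-\epsilon^2\ell\,(\epsilon/r)^{1/(1-\alpha)}/3\bigr)$, the online algorithm pays at most*

$$\ell+\frac{(1+\epsilon)^{4-2\alpha}}{1-\alpha}\,\mathrm{OPT}.$$

*Proof.* Write $s=1-\alpha$ and $\beta=1/s$. Each of the first $n$ copies of an item costs between $n^{-\alpha}$ and $1$. Hence $\mathrm{OPT}\ge n^s$, and the algorithm pays at most $\ell+\mathrm{cost}(\Pi)$. Also, $\mathrm{cost}_i(x)\le\int_0^xu^{-\alpha}\,du=\beta x^s$ for all $x\ge0$. In particular $\mathrm{avg}_i(t)\le\beta t^{-\alpha}$, so the costs are $\beta$-nice.

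Apply Theorem 4.2 with

$$\eta=\frac{\epsilon}{2+\epsilon},\qquad T=3(1+\epsilon)^2\,(\epsilon/r)^{\beta}\,n.$$

Since $\frac{\eta^2}{2+\eta}=\frac{\epsilon^2}{(2+\epsilon)(4+3\epsilon)}\ge\frac{\epsilon^2}{9(1+\epsilon)^2}$, the failure probability is as claimed. Since $\frac{1+\eta}{1-\eta}=1+\epsilon$ and $n^s\le\mathrm{OPT}$, inequality (4) gives

$$\mathrm{cost}(\Pi)\le\beta(1+\epsilon)\mathrm{OPT}+r\beta T^s\le\beta(1+\epsilon)^{2s}\bigl[(1+\epsilon)^{1-2s}+3^s\epsilon\bigr]\mathrm{OPT}.$$

The bracket is convex in $s$. Its values at $s=0$ and $s=1$ are $1+2\epsilon$ and $\frac1{1+\epsilon}+3\epsilon$, both at most $(1+\epsilon)^2$. Thus $\mathrm{cost}(\Pi)\le\beta(1+\epsilon)^{2+2s}\mathrm{OPT}$, and $2+2s=4-2\alpha$. □

The cost bound is exactly that of [1, Theorem 4.7]. The failure probability there is a sum of three terms, one of which is ours.

**Corollary 4.4.** *Let $\delta\in(0,1)$. In the setting of Theorem 4.3, suppose $\ell\ge\frac3{\epsilon^2}(r/\epsilon)^{1/(1-\alpha)}\ln(r2^r/\delta)$ and $n\ge(\ell/\epsilon)^{1/(1-\alpha)}$. Then with probability at least $1-\delta$ the online algorithm pays at most $\bigl(\frac{(1+\epsilon)^{4-2\alpha}}{1-\alpha}+\epsilon\bigr)\mathrm{OPT}$.*

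*Proof.* The first condition makes the failure probability at most $\delta$. The second gives $\ell\le\epsilon n^{1-\alpha}\le\epsilon\,\mathrm{OPT}$. □

### 4.3 Guarantees for $\beta$-nice costs

Here, as in [1], the seller may preview the sample before serving it, so that $\Pi$ is applied to all $n$ buyers.

**Theorem 4.5.** *Let the costs be $\beta$-nice with $\mathrm{cost}_i(1)\in[1,B]$ for every $i$, and let $\epsilon,\delta\in(0,1)$. If*

$$\ell\ge n^{1-1/\beta}\,\frac{3rB}{\epsilon^3}\ln\frac{r2^r}{\delta},$$

*then with probability at least $1-\delta$,*

$$\mathrm{cost}(\Pi)\le\beta\Bigl(\frac{1+\epsilon}{1-\epsilon}\Bigr)^2\mathrm{OPT}.$$

*Proof.* For integers $t\ge2$, niceness and Bernoulli's inequality give

$$\frac{\mathrm{cost}_i(t)}{\mathrm{cost}_i(t-1)}\ge1+\frac1{\beta t}\ge\Bigl(\frac{t+1}{t}\Bigr)^{1/\beta}.$$

Multiplying, $\mathrm{cost}_i(t)\ge(\frac{t+1}2)^{1/\beta}\ge\frac12t^{1/\beta}$ for $t\ge1$. Since $t^{1/\beta}$ is subadditive, $\mathrm{OPT}\ge\frac12n^{1/\beta}$.

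Apply Theorem 4.2 with $\eta=\epsilon$ and $T=\epsilon n^{1/\beta}/(rB)$. As $2+\eta\le3$, the bound on $\ell$ makes the failure probability at most $\delta$. No marginal cost exceeds $B$, so the last term of (4) is at most $rBT\le2\epsilon\,\mathrm{OPT}$. Put $\gamma=\frac{1+\epsilon}{1-\epsilon}\ge1+2\epsilon$. Then $\mathrm{cost}(\Pi)\le(\beta\gamma+2\epsilon)\mathrm{OPT}\le\beta\gamma^2\,\mathrm{OPT}$. □

This implies [1, Theorem 4.11]. The ratio there is ours multiplied by $1+2\epsilon-\epsilon^2>1$. The sample size there is

$$\Bigl\lceil n^{1-\log_2(1+\frac1{2\beta})}\,\frac{3rB(1+\epsilon)}{\epsilon^3}\ln\frac{r^22^{r+2}}\delta\Bigr\rceil,$$

which meets our requirement because $\log_2(1+\frac1{2\beta})\le\frac1{2\beta\ln2}<\frac1\beta$. The better exponent comes from using the growth rate $t^{1/\beta}$, which is noted in [1, Claim A.2] but not used for the sample size there.
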